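# Neurons Minus Synapses: Finite Width Fluctuations of Smooth Mean Field Networks from a Single Training Run

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the variance, over Gaussian initializations, of the kernels and predictions of deep feature learning networks. We consider width $N$ networks in the mean field parameterization, with smooth activation and loss of polynomial growth and bounded inputs, trained for a fixed number of gradient steps. Up to $\mathcal O(N^{-2})$, the variance equals the total influence of the neurons minus the total influence of the hidden weights. Both terms can be read off one training trajectory. This gives an estimator of $N\times$ variance with error $\mathcal O(N^{-1/2})$, at a constant multiple of the cost of one run. When the limiting variance is positive, a single run therefore yields asymptotically exact confidence intervals for the infinite width prediction. The constants depend on depth, number of steps, learning rate and feature learning strength, but not on the sample size or the input dimension.

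## 1 Introduction

Two networks trained on the same data from different random weights learn different functions. In the mean field or $\mu$ parameterization, the difference disappears at infinite width while features continue to evolve [1, 2, 3]. At finite width it determines the benefit of ensembling and the accuracy of the infinite width theory.

Bordelon and Pehlevan [4] gave a field theoretic recipe for these fluctuations. Their asymptotic covariance, the *propagator*, is the inverse Hessian of the dynamical mean field theory (DMFT) action. They identify two obstacles. The derivation is formal. The Hessian also has $\mathcal O(T^4P^4)$ entries for $T$ steps and $P$ samples, which puts deep networks on realistic datasets out of reach.

In this paper, we show that the asymptotic covariance obeys a general identity that involves no Hessian of the action. Although it describes variation across initializations, it can be computed from derivatives of training at one initialization. For smooth networks of fixed depth trained for a fixed number of steps, our contributions are as follows.

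1. We prove that the covariance of two observables is a sum over neurons minus a sum over synapses, up to $\mathcal O(N^{-2})$ (Theorem 1).
2. We show that a bounded number of differentiation passes through one run gives an unbiased estimate, to leading order, of the effect of retraining without each neuron. This holds for all neurons at once, and yields a variance estimator with error $\mathcal O(N^{-1/2})$ (Theorem 2).
3. We prove a central limit theorem around the infinite width value and, for positive limiting variance, justify single-run confidence intervals (Theorem 3).

All bounds are uniform in the number of samples and the input dimension. In particular they allow $P\gg N$.

### 1.1 Related Works

Fluctuation theorems are known for two-layer networks [5, 6, 7] and for a different multilayer mean field scaling [8]. For deep $\mu$P networks, Altrock and Dereich [9] couple the finite network to its limit on compact input sets. The closest rigorous result is the central limit theorem of Wen et al. [10] for "split" Tensor Programs. It covers training with polynomial activation and loss on a fixed dataset, and gives the covariance by a recursion over the program. Theorem 3 allows activations such as tanh, has a rate, and is uniform in the dataset. Single-model estimates of ensemble variance have been justified in the kernel regime [11]. We know of no earlier consistent one for deep feature learning networks.

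Several ideas below come from elsewhere. Tree diagrams are known to dominate iterative algorithms on random matrices [12, 13]. Particular variances of the form "sites minus bonds" appear for the high temperature Sherrington–Kirkpatrick free energy [14] and in two-way clustered statistics [15]. Lemma 1 is a version of the derivative bounds of Golikov and Yang [16], and we remove neurons as in the cavity method [17]. The estimator uses differentiation through training [18] and random probes for Onsager terms [19]. Our contribution is the general identity, its proof for training dynamics, and the estimator.

## 2 Problem Setup

We use the network of [4], with $L$ hidden layers of width $N$:

$$f_\mu=\frac{w\cdot\phi(h^L_\mu)}{\gamma N},\qquad h^{\ell+1}_\mu=\frac{W^\ell\phi(h^\ell_\mu)}{\sqrt N},\qquad h^1_\mu=\frac{W^0x_\mu}{\sqrt D}.$$

All weights $\theta$ start as independent standard Gaussians. For $t<T$ they follow

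$$\theta(t+1)=\theta(t)-\eta N\gamma^2\,\nabla_\theta\sum_{\mu=1}^P\pi_{t\mu}\,l(f_\mu,y_\mu).$$

Each $\pi_t$ is a deterministic probability vector. This includes full batch descent and SGD with a fixed data order.

**Assumptions.** Call a function *tempered* if it is $C^\infty$ and its derivatives of each order $n\ge0$ are bounded by $C_n(1+|u|)^{C_n}$. We assume that $|x|^2\le D$ for all inputs, and that $\phi$ and $l(\cdot,y_\mu)$ are tempered, uniformly in $\mu$. This allows tanh, GELU and polynomials, with logistic loss or with square loss and bounded labels. It excludes ReLU.

**Observables.** With $g^\ell_\mu=\gamma N\,\partial f_\mu/\partial h^\ell_\mu$, the feature and gradient kernels are

$$\Phi^\ell_{\mu\nu}(t,s)=\tfrac1N\phi(h^\ell_\mu(t))\cdot\phi(h^\ell_\nu(s)),\qquad G^\ell_{\mu\nu}(t,s)=\tfrac1N g^\ell_\mu(t)\cdot g^\ell_\nu(s).$$

An *observable* $O$ is built from predictions and kernel entries at times up to $T$ by a bounded number of rounds of two operations. One applies a tempered function of boundedly many arguments. The other takes a convex combination of any number of terms. Test predictions, test losses and tangent kernel entries are observables.

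For random $Y$, we write $Y=\mathcal O(\epsilon)$ if $\|Y\|_{L^p}\le C_p\epsilon$ for every $p<\infty$. Constants may depend on $L,T,\eta,\gamma$, the temperedness bounds, and the bounds in the definition of $O$. They never depend on $N$, $P$, $D$, the inputs or the $\pi_t$.

## 3 Review of Influences

A *synapse* $e$ is an entry $W_e$ of an initial hidden matrix $W^\ell(0)$, $1\le\ell<L$. It joins two neurons. The remaining initial weights are private to one neuron $k$, and we denote them by $\xi_k$: a row of $W^0(0)$ in the first layer, and an entry of $w(0)$ in the last. Let $\mathbb E_k$ average over $\xi_k$ and all synapses at $k$, with the rest held fixed. Let $\mathrm{Var}_k$ and $\mathrm{Cov}_k$ be the corresponding conditional moments.

Expand $O=\sum_\alpha O_\alpha H_\alpha$ in orthonormal Hermite polynomials of the initial weights. Each multi-index $\alpha$ defines a multigraph. Its $V(\alpha)$ vertices are the neurons that $\alpha$ touches, through a private variable or a synapse. Its number of edges $E(\alpha)$ is the total degree of $\alpha$ in the synapses. Then

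$$\mathrm{Var}\,O=\sum_{\alpha\ne0}O_\alpha^2,\qquad \sum_k\mathbb E\,\mathrm{Var}_kO=\sum_\alpha V(\alpha)O_\alpha^2,\qquad \sum_e\mathbb E\Big(\frac{\partial O}{\partial W_e}\Big)^2=\sum_\alpha E(\alpha)O_\alpha^2. \tag{1}$$

The second quantity is the Efron–Stein bound [20] for neurons. The third is the hidden weight part of the Gaussian Poincaré bound. Neither is the variance in general, because each counts a graph many times.

## 4 Fluctuations as Neurons Minus Synapses

A tree has one more vertex than it has edges. Our first result says that almost all of the variance lies on graphs with this property.

**Theorem 1.** *Under the assumptions of Section 2, every observable satisfies*

$$\sum_{\alpha\neq0}\big(V(\alpha)-E(\alpha)-1\big)^2O_\alpha^2=\mathcal O(N^{-2}). \tag{2}$$

*Consequently, for any two observables,*

$$\mathrm{Cov}(O,\tilde O)=\sum_{\text{neurons }k}\mathbb E\,\mathrm{Cov}_k(O,\tilde O)\;-\sum_{\text{synapses }e}\mathbb E\Big[\frac{\partial O}{\partial W_e}\frac{\partial\tilde O}{\partial W_e}\Big]+\mathcal O(N^{-2}). \tag{3}$$

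The proof is in App. C. The derivatives are taken through the whole of training, and each sum in (3) is $\mathcal O(N^{-1})$. The identity is not perturbative in $\gamma$ or $\eta$.

Equation (2) also describes partially shared initializations. Let two networks share each neuron independently with probability $s$. Shared neurons have the same $\xi_k$, synapses between shared neurons have correlation $\rho$, and all else is independent. The covariance of $O$ between the two networks is

$$\sum_{\alpha\neq0} s^{V(\alpha)}\rho^{E(\alpha)}O_\alpha^2=s\sum_{V(\alpha)=E(\alpha)+1}(s\rho)^{E(\alpha)}O_\alpha^2+\mathcal O(N^{-2}).$$

After division by $s$, it depends to leading order only on the product $s\rho$.

## 5 The Propagator from a Single Training Run

The synapse term in (3) is a squared gradient. The neuron term appears to require one retraining per neuron. We now obtain it from a single run.

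Regard every layer vector as an element of $\mathbb R^{LN}$ that vanishes outside its layer. Let $A^\ell$ be the symmetric $LN\times LN$ matrix whose two nonzero blocks are $W^\ell(0)/\sqrt N$ and its transpose.

**Step 1: train.** Store the hidden weights as an initial part plus a learned part $U^\ell(t)$. Index by $a$ all products with an initial matrix, in the forward and backward passes and in the evaluation of $O$. Write them as
$$\chi^a=A^au^a.$$
Introduce multiplicities $m\in\mathbb R^{LN}$. Replace $U^\ell u$ by $U^\ell(m\odot u)$ and $U^{\ell\top}u$ by $U^{\ell\top}(m\odot u)$. Weight neuron $k$ by $m_k$ in the readout and in the kernels. At $m=\mathbf 1$ this is ordinary training.

**Step 2: differentiate.** One reverse-mode sweep through the run, at $m=\mathbf 1$, gives
$$\lambda^a=N\,\partial O/\partial\chi^a,\qquad \partial O/\partial m,\qquad \partial O/\partial W^\ell(0).$$
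At each product, this sweep computes $A^a\lambda^a$.

**Step 3: probe.** For each matrix $A$, draw a nonsymmetric matrix $B$ with independent $\mathcal N(0,1/N)$ entries in both blocks of $A$. Let $\dot\lambda^a$ be the derivative of $\lambda^a$ at $\epsilon=0$ when the run uses $A+\frac\epsilon2B$ and the reverse sweep uses $A+\epsilon B$. Set

$$\Psi=N\frac{\partial O}{\partial m}+\sum_a u^a\odot\big(A^a\lambda^a-B^{a\top}\dot\lambda^a\big). \tag{4}$$

Repeat with independent probes to get $\Psi'$.

**Step 4: combine.** Writing $\langle\cdot\rangle_\ell$ for the average over layer $\ell$, output

$$\hat\Sigma=\sum_{\ell=1}^L\Big(\langle\Psi\Psi'\rangle_\ell-\langle\Psi\rangle_\ell\langle\Psi'\rangle_\ell\Big)-N\sum_{\ell=1}^{L-1}\Big\|\frac{\partial O}{\partial W^\ell(0)}\Big\|_F^2. \tag{5}$$

Forward and reverse differentiation each multiply the arithmetic cost by a constant [21]. Hence $\hat\Sigma$ costs a constant multiple of training once and evaluating $O$. Its memory requirement is that of storing the trajectory.

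**Theorem 2.** *Under the assumptions of Section 2, let $O^{\circ}$ be the value of $O$ after training with neuron $k$ deleted, keeping $N$ in all scale factors. Then*

$$\mathbb E_B\Psi_k=N(O-O^\circ)+\mathcal O(N^{-1/2}),\qquad\qquad \hat\Sigma=N\,\mathrm{Var}(O)+\mathcal O(N^{-1/2}).$$

The proof is in App. D. The probe in (4) supplies two corrections. One is the second order effect of cutting the neuron's outputs, which accounts for the factor $\frac12$. The other removes the neuron's own echo from $\lambda^a$. Since $\Psi$ is linear in $O$, covariances follow by polarization.

For comparison, the sample variance of $M$ independently trained networks has relative error of order $M^{-1/2}$. An ensemble of width $N$ networks needs order $N$ members to match this rate.

## 6 Error Bars for the Infinite Width Limit

**Theorem 3.** *Under the assumptions of Section 2, there are numbers $O_\infty$ and $\Sigma\ge0$, independent of $N$, such that*

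$$\mathbb EO=O_\infty+\mathcal O(N^{-1}),\qquad N\,\mathrm{Var}(O)=\Sigma+\mathcal O(N^{-1/2}).$$

*Suppose that $\Sigma\ge\sigma_0>0$, and let $Z$ be a standard Gaussian. For every $\beta<1/2$,*

$$d_{TV}\big(\sqrt N(O-O_\infty),\sqrt\Sigma\,Z\big)\le CN^{-1/2},$$

$$\sup_z\Big|\mathbb P\Big(\sqrt N(O-O_\infty)\le z\sqrt{\max(\hat\Sigma,0)}\Big)-\mathbb P(Z\le z)\Big|\le CN^{-\beta},$$

*where $C$ may also depend on $\sigma_0$ and $\beta$.*

The proof is in App. E. Thus $O\pm1.96\,(\hat\Sigma/N)^{1/2}$ is an asymptotically exact 95% interval for the infinite width value. The number $\Sigma$ is the asymptotic variance that the propagator of [4] is designed to compute. We neither use nor verify the Hessian formula given there.

## 7 Two-Layer and Deep Linear Networks

With one hidden layer there are no synapses. Then $\Psi=N\,\partial O/\partial m$, and (5) is the infinitesimal jackknife [22] applied to neurons.

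With more layers, the subtraction is necessary. Take $O=f$ for a linear network at initialization, with $|x|^2=D$. Every monomial is a path with $L$ vertices and $L-1$ edges. The variance is $1/(\gamma^2N)$, while the two sums in (3) are $L$ and $L-1$ times this value.

The probe is also necessary. In the same network take $O=\Phi^2=|\chi|^2/N$, where $\chi=Ah$ and $h=h^1$. Here $\lambda=2\chi$ and $\dot\lambda=Bh$.

- In layer 2, $\Psi_k=\chi_k^2$, which has limiting variance 2.
- In layer 1, $\mathbb E_B\Psi_k=2h_k(A\chi)_k-h_k^2$. This converges in law to $h_k^2+2h_kZ$, which has variance 6.
- The synapse term tends to 4.

So $\Sigma=2+6-4=4$, in agreement with the exact variance $4/N+4/N^2$. Omitting the probe would give 10.

## 8 Discussion

We showed that the leading variance of a smooth mean field network is a neuron term minus a synapse term, and that one run measures both. The proofs apply to the general class of computations defined in App. A.

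The results have several limitations. The constants may grow rapidly with depth and training time, so we do not cover gradient flow or horizons that grow with $N$. Smoothness is essential to our argument. The data order is held fixed. We bound the $1/N$ bias but do not estimate its coefficient, and we report no experiments.

Uniformity in $P$ is consistent with the $P/N$ corrections found in [4] for whitened data. That calculation sums the loss over samples, which in our normalization means a learning rate proportional to $P$. It would be interesting to learn what replaces (3) in that regime, and whether the bias also has a single-run formula.

# Appendix

## A Formulas and Moment Bounds

### A.1 Formulas

Let $I$ be the set of $LN$ neurons. Each neuron carries an independent $\xi_i\sim\mathcal N(0,I_d)$. We allow several independent Gaussian $N\times N$ matrices, each joining two distinct layers. Each is embedded as in Section 5 in a symmetric matrix $A$ with entries $A_e=W_e/\sqrt N$.

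A *formula* is a finite rooted tree whose nodes hold scalars or vectors in $\mathbb R^I$. Nodes are of five kinds.

- **Leaf:** the vector $(\xi_i\cdot q)_i$ with $|q|\le1$, or a deterministic vector with entries in $[-1,1]$.
- **Map:** a tempered function of the children, applied coordinatewise, with scalars broadcast.
- **Product:** $\chi^a=A^au^a$. We write $a\sim c$ if products $a$ and $c$ use the same matrix.
- **Average:** $s^b=N^{-1}\sum_iz_i^b$.
- **Mixture:** a deterministic convex combination of any number of children.

We fix bounds on $L$, the number of matrices, the height, the number of children of a map, and the temperedness constants. All estimates depend only on these bounds. They do not depend on $d$ or on the size of mixtures.

A formula is *symmetric* if its deterministic leaves are constant on each layer. It is then defined at every width, and the neurons of a layer are exchangeable. Every formula is a smooth function of the Gaussians with polynomially bounded derivatives, which justifies all integrations by parts below.

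Let $p_c$ be the product of the mixture weights between node $c$ and the root. Then $\sum_cp_c=\mathcal O(1)$. The chain rule along this path gives two closure properties, with new bounds that depend only on the old ones.

- **Tangents.** Let $\partial_cX[v]$ be the derivative of $X$ when node $c$ is perturbed additively in the direction of a formula $v$. It is $p_c$ times a formula.
- **Adjoints.** Let $O$ be a scalar formula. For a vector node $c$, the gradient $\lambda^c$ of $NO$ with respect to $c$ is $p_c$ times a formula. So is $\sigma^b=\partial O/\partial s^b$.

The formula for $\lambda^a$ has two types of product nodes. *Forward* nodes are copies of products of $O$, used to evaluate Jacobians. *Reverse* nodes compute $A^{a'}\lambda^{a'}$ for the products $a'$ between $a$ and the root.

A linear combination of formulas whose coefficients have bounded $\ell^1$ norm is a formula. Every sum over nodes below, including iterated sums, carries the summable weights $p_c$. **We leave these weights implicit:** a bound on a term indexed by nodes is meant after division by its weight. Minkowski's inequality then gives the same bound for the sum.

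Finally, for the synapse of a matrix $A$ that joins $j$ and $k$,

$$\frac{\partial X}{\partial A_{jk}}=\sum_{c:\,A^c=A}\Big(u^c_k\frac{\partial X}{\partial\chi^c_j}+u^c_j\frac{\partial X}{\partial\chi^c_k}\Big). \tag{6}$$

### A.2 Observables are symmetric formulas

Let $\Delta_\nu(s)=-\partial_fl(f_\nu(s),y_\nu)$, and abbreviate $\eta\gamma\sum_{s<t}\sum_\nu\pi_{s\nu}\Delta_\nu(s)$ by $\sum'$. Summing the weight updates gives

$$h^1_\mu(t)=h^1_\mu(0)+\sum{}'\,\tfrac{x_\mu\cdot x_\nu}{D}\,g^1_\nu(s),\qquad w(t)=w(0)+\sum{}'\,\phi(h^L_\nu(s)),$$

$$h^{\ell+1}_\mu(t)=A^\ell\phi(h^\ell_\mu(t))+\sum{}'\,\Phi^\ell_{\mu\nu}(t,s)\,g^{\ell+1}_\nu(s),$$

$$g^\ell_\mu(t)=\phi'(h^\ell_\mu(t))\odot\Big[A^\ell g^{\ell+1}_\mu(t)+\sum{}'\,G^{\ell+1}_{\mu\nu}(t,s)\,\phi(h^\ell_\nu(s))\Big],$$

and $g^L_\mu=\phi'(h^L_\mu)\odot w$. The vectors $h^1_\mu(0)$ and $w(0)$ are leaves, layer indicators restrict each vector to its layer, and sums over $\nu$ are mixtures. Unrolling the recursion makes every observable a symmetric formula, with bounds independent of $P$ and $D$.

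The multiplicities of Section 5 replace each average by $N^{-1}\sum_im_iz_i^b$. Hence $N\partial O/\partial m=\sum_b\sigma^bz^b$. Unrolling splits $\lambda^a$ and $\dot\lambda^a$ into sums over copies of $a$, which leaves (4) unchanged. It therefore suffices to prove the theorems for symmetric scalar formulas.

### A.3 Moments and concentration

Lemmas 1, 2, 3 and 6 hold, with the same proofs, if a bounded number of neurons are deleted and $N$ is kept as the normalization.

Put $\delta_eY=W_eY-\partial Y/\partial W_e$. For a matrix $A$, a neuron $k$ and a random vector $U$, define

$$\mathfrak d_kU=\frac1{\sqrt N}\sum_j\delta_{jk}U_j=\sum_jA_{jk}U_j-\frac1N\sum_j\frac{\partial U_j}{\partial A_{jk}}, \tag{7}$$

where $j$ runs over the neurons joined to $k$ by $A$. Then $\mathbb E_k\mathfrak d_kU=0$. Meyer's inequality [23, Section 1.5] bounds the $L^p$ norm of the Gaussian divergence of a vector field by those of the field and its gradient, with a dimension-free constant. Applied conditionally on the other variables, it gives

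$$\|\mathfrak d_kU\|_p\le C_pN^{-1/2}\big(\|\,|U|\,\|_p+\|\,|\nabla_kU|\,\|_p\big),\qquad|\nabla_kU|^2=\sum_{j,j'}\Big(\frac{\partial U_j}{\partial W_{j'k}}\Big)^2. \tag{8}$$

Call a random variable *tame* if, for each $n\ge0$, all its $n$th order partial derivatives in the $A_e$ are uniformly $\mathcal O(1)$. When neurons are deleted, only the remaining synapses count.

**Lemma 1.** *Entries of formulas are tame. This remains true if arbitrary tame scalars and vectors are allowed as leaves.*

*Proof.* Maps, averages and mixtures preserve tameness by the chain rule and the inequalities of Hölder and Minkowski. Suppose that $u$ has tame entries. A derivative of $(Au)_k$ equals $\sum_jA_{jk}U_j$, with $U$ a derivative of $u$, plus boundedly many tame terms. Both $|U|^2$ and $|\nabla_kU|^2$ are $\mathcal O(N)$. By (7) and (8), $\sum_jA_{jk}U_j=\mathcal O(1)$. ∎

**Lemma 2.** *A scalar formula satisfies $O-\mathbb EO=\mathcal O(N^{-1/2})$.*

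*Proof.* For a synapse $e$ joining $i$ and $j$,

$$\frac{\partial O}{\partial W_e}=N^{-3/2}\sum_{a}(\lambda^a_iu^a_j+\lambda^a_ju^a_i),\qquad\nabla_{\xi_i}O=N^{-1}\sum_{c}\lambda^c_i\,q^c. \tag{9}$$

Here $a$ runs over products using the matrix of $e$, and $c$ over Gaussian leaves. Lemma 1 gives $|\nabla O|=\mathcal O(N^{-1/2})$. Now apply the Gaussian Poincaré inequality $\|O-\mathbb EO\|_p\le C_p\||\nabla O|\|_p$ [24]. ∎

## B Removing One Neuron

Fix $k$. Let $X^\circ$ be the formula $X$ evaluated on $I\setminus\{k\}$. Put $\omega^a_j=\sqrt NA^a_{jk}$ for $j\ne k$.

Define $X(\epsilon)$ on $I\setminus\{k\}$ by adding $\epsilon u^a_k\omega^a$ to each product and $\epsilon^2z^b_k$ to each average. The numbers $u_k^a$ and $z_k^b$ are their values in the full system, and do not depend on $\epsilon$. By induction on the height,

$$X(0)=X^\circ,\qquad X(N^{-1/2})=X\ \text{ away from }k.$$

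A *cavity scalar* is a scalar formula on $I\setminus\{k\}$ that may use the $\omega^a$ as leaves. These are independent Gaussians, which we regard as extra coordinates of the $\xi_j$.

**Lemma 3.**

*(i) Let $X$ be a scalar formula, or a product of at most two entries of vector formulas at neurons other than $k$. Each $\epsilon$-derivative of $X(\epsilon)$ is $\mathcal O(1)$, uniformly in $|\epsilon|\le1$. In particular,*

$$X=X^\circ+N^{-1/2}\sum_au^a_k\,\partial_aX^\circ[\omega^a]+\mathcal O(N^{-1})=X^\circ+\mathcal O(N^{-1/2}). \tag{10}$$

*(ii) A cavity scalar satisfies $S-\mathbb E_kS=\mathcal O(N^{-1/2})$. If it is odd in $\omega$, then $S=\mathcal O(N^{-1/2})$.*

*(iii) For a scalar formula, $O'(0)$ and $O'''(0)$ are $\mathcal O(N^{-1/2})$, and $O-O^\circ=\mathcal O(N^{-1})$.*

*Proof.* The quantities $u^a_k$, $z^b_k$ and $\omega^a_j$ are tame with respect to the synapses not at $k$. The $\epsilon$-derivatives are sums of iterated tangents with these leaves. Lemma 1 and Taylor's formula give (i). Part (ii) follows from Lemma 2, since an odd $S$ has mean zero.

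For (iii), a term of the $n$th derivative at $\epsilon=0$ perturbs $n_1$ products and $n_2$ averages, with $n_1+2n_2=n$. It is an $\mathcal O(1)$ product of factors $u_k^a$ and $z_k^b$, times a cavity scalar homogeneous of degree $n_1$ in $\omega$. For odd $n$, part (ii) applies. The last claim follows by Taylor's formula. ∎

**Lemma 4.** *A symmetric vector formula $v$ satisfies $\mathrm{Var}(\mathbb E_kv_k)=\mathcal O(N^{-1/2})$.*

*Proof.* Take $k'\neq k$ in the same layer. Let $Y$ be $v_k$ computed without $k'$, and let $Y'$ be $v_{k'}$ computed without $k$. No synapse joins $k$ and $k'$. So $Y$ and $Y'$ are independent and identically distributed given the variables attached to neither neuron.

Let $\bar Y$ be their common conditional mean. By (10), $\mathbb E_kv_k=\bar Y+\mathcal O(N^{-1/2})$ and

$$\mathrm{Var}\,\bar Y=\mathrm{Cov}(Y,Y')=\mathrm{Cov}(v_k,v_{k'})+\mathcal O(N^{-1/2}).$$

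Exchangeability and Lemma 2, applied to the layer average of $v$, give $\mathrm{Cov}(v_k,v_{k'})=\mathcal O(N^{-1})$. ∎

## C Proof of Theorem 1

Define

$$\mathcal V=\sum_k(1-\mathbb E_k),\qquad \mathcal V_R=\sum_{k\notin R}(1-\mathbb E_k),\qquad\mathcal E=\sum_e\delta_e\frac{\partial}{\partial W_e}.$$

These operators are diagonal in the Hermite basis. The eigenvalues of $\mathcal V$ and $\mathcal E$ are $V(\alpha)$ and $E(\alpha)$.

Call $X$ *local at* $R=\{i,i'\}$ if $X=v_iv'_{i'}$ for vector formulas $v,v'$. We allow $i=i'$.

**Lemma 5.** *If $X$ is local at $R$, then $\|(1+\mathcal V)^{-1/2}(\mathcal V_R-\mathcal E)X\|_2=\mathcal O(N^{-1/2})$.*

The proof matches each neuron outside $R$ with the synapses that carry its output.

*Proof.* **Sensitivities.** For a product node $c$, put $\Lambda^c_j=\partial X/\partial\chi^c_j$. For a vector $t$, the quantity $\Lambda^c\cdot t=\partial_cX[t]$ is again local at $R$, with $t$ as a leaf. It is tame whenever $t$ is.

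Any vector $Y$ satisfies $|Y|^p\le\mathbb E_t|Y\cdot t|^p$ for $p\ge2$, where $t$ has independent random signs as entries. Bounds uniform over sign vectors therefore give bounds on Euclidean norms. Lemma 1 gives

$$|\Lambda^c|=\mathcal O(1),\qquad|\partial\Lambda^c/\partial A_e|=\mathcal O(1),\qquad\text{hence}\quad|\nabla_k\Lambda^c|=\mathcal O(1)\ \text{ for all }k. \tag{11}$$

For $k\notin R$ we claim more:

$$|\Lambda^c-\Lambda^{c\circ}|=\mathcal O(N^{-1/2}),\qquad|\nabla_k\Lambda^c|=\mathcal O(N^{-1/2}), \tag{12}$$

where $\Lambda^{c\circ}_k=0$. The first bound is (10) applied to $\Lambda^c\cdot t$. It includes $\Lambda_k^c=\mathcal O(N^{-1/2})$. Since $|u^c|=\mathcal O(\sqrt N)$, equation (6) now gives $\sum_j(\partial X/\partial W_{jk})^2=\mathcal O(N^{-1})$. This holds for every quantity local at $R$. Applying it to $\Lambda^c\cdot t$ and averaging over signs gives the second bound.

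**Matching.** By (6),

$$\mathcal EX=\sum_k\mathcal E_kX,\qquad\mathcal E_kX:=\sum_c\mathfrak d^c_k(u^c_k\Lambda^c),$$

where $\mathfrak d^c_k$ is (7) for the matrix $A^c$. Note that $\mathbb E_k\mathcal E_kX=0$. The product rule gives

$$\mathfrak d^c_k(u^c_k\Lambda^c)=u^c_k\,\mathfrak d^c_k\Lambda^c-\frac1N\sum_j\Lambda^c_j\frac{\partial u^c_k}{\partial A^c_{jk}}=u^c_k\,\mathfrak d^c_k\Lambda^c+\mathcal O(N^{-1}),$$

because the last sum pairs $\Lambda^c$ with a tame vector.

For $k\in R$, (8) and (11) give $\mathcal E_kX=\mathcal O(N^{-1/2})$. For $k\notin R$, (8) and (12) give

$$\mathfrak d^c_k\Lambda^c=\mathfrak d^c_k\Lambda^{c\circ}+\mathcal O(N^{-1})=N^{-1/2}\partial_cX^\circ[\omega^c]+\mathcal O(N^{-1}).$$

Comparing with (10), we obtain $\mathcal E_kX=X-X^\circ+\mathcal O(N^{-1})$. Applying $1-\mathbb E_k$ yields

$$\mathcal E_kX=(1-\mathbb E_k)X+\mathcal O(N^{-1})\qquad(k\notin R).$$

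**Summation.** Put $r_k=\mathbf 1_{k\notin R}(1-\mathbb E_k)X-\mathcal E_kX$. We have shown that

$$(\mathcal V_R-\mathcal E)X=\sum_kr_k,\qquad\mathbb E_kr_k=0,\qquad\sum_k\|r_k\|_2^2=\mathcal O(N^{-1}).$$

For every $Y\in L^2$,

$$\Big|\mathbb E\,Y\sum_kr_k\Big|=\Big|\sum_k\mathbb E\,[(1-\mathbb E_k)Y]\,r_k\Big|\le(\mathbb E\,Y\mathcal VY)^{1/2}\Big(\sum_k\|r_k\|_2^2\Big)^{1/2}.$$

Taking $Y=(1+\mathcal V)^{-1/2}Y_0$ with $\|Y_0\|_2=1$ proves the lemma. ∎

**Proof of Theorem 1.** Let $J=(\mathcal V-\mathcal E-1)(O-\mathbb EO)$. It has mean zero, and $\|J\|_2^2$ is the left side of (2).

For a Gaussian coordinate $\vartheta$, let $R(\vartheta)$ be the set of neurons to which it is attached. Lowering $\alpha_\vartheta$ by one removes $|R(\vartheta)|-1$ edges, while $\mathcal V_{R(\vartheta)}$ ignores $|R(\vartheta)|$ vertices. Comparing Hermite coefficients therefore gives

$$\partial_\vartheta J=(\mathcal V_{R(\vartheta)}-\mathcal E)\,\partial_\vartheta O.$$

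By (9), each of the $\mathcal O(N^2)$ synapse derivatives is $N^{-3/2}$ times a sum of local quantities. Each of the $\mathcal O(N)$ gradients $\nabla_{\xi_i}O$ is $N^{-1}$ times such a sum, with vector coefficients of norm at most one. Lemma 5 gives

$$\sum_\vartheta\|(1+\mathcal V)^{-1/2}\partial_\vartheta J\|_2^2=\mathcal O(N^2N^{-3}N^{-1})+\mathcal O(N\,N^{-2}N^{-1})=\mathcal O(N^{-2}).$$

A multi-index of degree $|\alpha|-1$ touches at most $2|\alpha|-2$ neurons. So the left side is at least

$$\sum_{\alpha\ne0}J_\alpha^2\,\frac{|\alpha|}{2|\alpha|-1}\ge\tfrac12\|J\|_2^2.$$

This proves (2).

By the bilinear form of (1), the error in (3) is $\sum_{\alpha\neq0}(1-V+E)O_\alpha\tilde O_\alpha$. Since $1-V+E$ is an integer, its absolute value is at most its square. Cauchy–Schwarz and (2) bound the error by $\mathcal O(N^{-2})$. ∎

## D Proof of Theorem 2

A probe $B$ consists of one block from each of two independent copies of $A$. So $B$ and $B^\top$ may be used in formulas. In the notation of App. A,

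$$\dot\lambda^a=\sum_c\kappa_c\,\partial_c\lambda^a[B^cu^c].$$

Here $c$ runs over the product nodes of $\lambda^a$, with $\kappa_c=\frac12$ for forward nodes and $\kappa_c=1$ for reverse nodes. Thus $\Psi$ is a symmetric vector formula. Put $\bar\Psi=\mathbb E_B\Psi$.

**Lemma 6.** *We have $N(O-O^\circ)=\bar\Psi_k+\mathcal O(N^{-1/2})$ and $N\,\mathbb E(O-O^\circ)=\mathbb E\bar\Psi_k+\mathcal O(N^{-1})$.*

*Proof.* Define

$$\zeta^a=\frac{\omega^a\cdot\lambda^{a\circ}}{\sqrt N},\qquad Q^{ac}=\frac{\omega^a\cdot\partial_c\lambda^{a\circ}[\omega^c]}N,\qquad \mathcal R^{ac}=\frac{\mathbf 1_{a\sim c}}N\sum_j\frac{\partial\lambda^a_j}{\partial\chi^c_j},$$

where $j$ runs over the neurons joined to $k$ by $A^a$. Averaging over the probes gives exactly

$$\mathbb E_B(B^{a\top}\dot\lambda^a)_k=\sum_c\kappa_cu^c_k\,\mathcal R^{ac}. \tag{13}$$

Let $\tilde\omega$ be an independent copy of $\omega$. Then $\mathcal R^{ac}$ is the $\tilde\omega$-average of the scalar formula $N^{-1}\tilde\omega^a\cdot\partial_c\lambda^a[\tilde\omega^c]$. Lemma 3(iii) gives

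$$\mathcal R^{ac}=\mathbb E_kQ^{ac}+\mathcal O(N^{-1}),\qquad\sigma^b=\sigma^{b\circ}+\mathcal O(N^{-1}). \tag{14}$$

We now make two Taylor expansions at $\epsilon=0$.

First, $O'(\epsilon)=N^{-1}\sum_au^a_k\,\omega^a\cdot\lambda^a+2\epsilon\sum_b\sigma^bz^b_k$, where the adjoints are those of $O(\epsilon)$. These depend on $\epsilon$ only through their forward nodes. Since $O'''(0)=\mathcal O(N^{-1/2})$,

$$N(O-O^\circ)=\sum_b\sigma^{b\circ}z^b_k+\sum_au^a_k\Big(\zeta^a+\frac12\sum_{c\text{ forward}}u^c_kQ^{ac}\Big)+\mathcal O(N^{-1}). \tag{15}$$

Second, apply the construction of App. B to the formula $\lambda^a$, perturbing all its nodes. Put $F(\epsilon)=N^{-1}\omega^a\cdot\lambda^a(\epsilon)$, so that $(A^a\lambda^a)_k=\sqrt NF(N^{-1/2})$. Every cavity scalar in $F''(0)$ is odd in $\omega$, so $F''(0)=\mathcal O(N^{-1/2})$ as in Lemma 3(iii). Hence

$$(A^a\lambda^a)_k=\zeta^a+\sum_{\text{all }c}u^c_kQ^{ac}+\mathcal O(N^{-1}). \tag{16}$$

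Substituting (13), (14) and (16) into (4) and subtracting from (15), we find

$$N(O-O^\circ)-\bar\Psi_k=-\sum_{a,c}\kappa_c\,u^a_ku^c_k\,(Q^{ac}-\mathbb E_kQ^{ac})+\mathcal O(N^{-1}). \tag{17}$$

Lemma 3(ii) gives the first claim.

For the second, fix $a,c$. Put $X=u^a_ku^c_k$ and $v=\partial_c\lambda^{a\circ}[\omega^c]$. Since $v$ is linear in $\omega$, we have $Q^{ac}-\mathbb E_kQ^{ac}=N^{-1/2}\mathfrak d^a_kv$. Gaussian integration by parts and (6) give

$$\mathbb E\,X(Q^{ac}-\mathbb E_kQ^{ac})=N^{-3/2}\,\mathbb E\sum_{c'\sim a}\sum_jv_j\big(\Lambda^{c'}_ju^{c'}_k+\Lambda^{c'}_ku^{c'}_j\big),$$

where $\Lambda^{c'}=\partial X/\partial\chi^{c'}$ and $j$ runs over the neurons joined to $k$ by $A^a$.

By (11), $|\Lambda^{c'}|=\mathcal O(1)$, so $\sum_jv_j\Lambda^{c'}_j=\mathcal O(\sqrt N)$. By (10),
$$\sum_jv_ju^{c'}_j=\sum_jv_ju^{c'\circ}_j+\mathcal O(\sqrt N).$$
The sum on the right is $N$ times a cavity scalar that is odd in $\omega$, so it is also $\mathcal O(\sqrt N)$. The expectation of (17) is therefore $\mathcal O(N^{-1})$. ∎

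**Proof of Theorem 2.** The first assertion is Lemma 6. Since $(1-\mathbb E_k)O^\circ=0$, it implies

$$N^2\,\mathbb E\,\mathrm{Var}_kO=\mathrm{Var}\,\bar\Psi_k-\mathrm{Var}(\mathbb E_k\bar\Psi_k)+\mathcal O(N^{-1/2}).$$

Apply Lemma 4 to $\Psi$ in the system that includes the probes, and then average over the probes. This gives $\mathrm{Var}(\mathbb E_k\bar\Psi_k)=\mathcal O(N^{-1/2})$.

Choose one neuron $k_\ell$ in each layer. Theorem 1 and exchangeability now give

$$N\,\mathrm{Var}\,O=\sum_\ell\mathrm{Var}\,\bar\Psi_{k_\ell}-N\sum_e\mathbb E\Big(\frac{\partial O}{\partial W_e}\Big)^2+\mathcal O(N^{-1/2}).$$

Independence of the probes gives $\mathbb E\langle\Psi\Psi'\rangle_\ell=\mathbb E\bar\Psi_{k_\ell}^2$. Lemma 2 gives $\mathbb E\langle\Psi\rangle_\ell\langle\Psi'\rangle_\ell=(\mathbb E\bar\Psi_{k_\ell})^2+\mathcal O(N^{-1})$. Hence

$$\mathbb E\hat\Sigma=N\,\mathrm{Var}\,O+\mathcal O(N^{-1/2}). \tag{18}$$

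By (9), $N\sum_e(\partial O/\partial W_e)^2$ is a sum of products of layer averages. So $\hat\Sigma$ is itself a symmetric scalar formula, and Lemma 2 completes the proof. ∎

## E Proof of Theorem 3

### E.1 The mean

Write $O_N$ for a symmetric scalar formula at width $N$. We show that $\mathbb EO_N-\mathbb EO_{N-1}=\mathcal O(N^{-2})$.

Let $O^-$ be $O_N$ with one neuron deleted from each layer. Delete them one at a time and apply Lemma 6 at each step. The layer averages of $\Psi$ change by $\mathcal O(N^{-1})$ under earlier deletions, by Lemma 3(iii). Thus

$$\mathbb EO_N=\mathbb EO^-+\frac1N\,\mathbb E\Big[\frac1N\sum_k\bar\Psi_k\Big]+\mathcal O(N^{-2}).$$

To obtain $O_{N-1}$ from $O^-$, multiply each product by $e^{\tau/2}$ and each average by $e^\tau$, where $e^\tau=N/(N-1)$. The $\tau$-derivatives are formulas. Taylor's formula and Lemma 3(iii) give

$$\mathbb EO_{N-1}=\mathbb EO^-+\frac1N\,\mathbb E\Big[\sum_b\sigma^bs^b+\frac K2\Big]+\mathcal O(N^{-2}),\qquad K:=\frac1N\sum_a\lambda^a\cdot\chi^a.$$

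By (4) and (13),

$$\frac1N\sum_k\bar\Psi_k=\sum_b\sigma^bs^b+K-\tfrac12T_f-T_r.$$

Here $T_f$ and $T_r$ are the parts of

$$N^{-2}\sum_a\sum_{c\sim a}\sum_{(j,k)}u^a_ku^c_k\,\frac{\partial\lambda^a_j}{\partial\chi^c_j}$$

with $c$ forward and reverse, respectively, and $(j,k)$ runs over ordered pairs joined by $A^a$. It remains to show that

$$\mathbb EK=\mathbb E(T_f+2T_r)+\mathcal O(N^{-1}). \tag{19}$$

Integration by parts gives

$$\mathbb EK=N^{-2}\,\mathbb E\sum_a\sum_{(j,k)}\Big(u^a_k\frac{\partial\lambda^a_j}{\partial A^a_{jk}}+\lambda^a_j\frac{\partial u^a_k}{\partial A^a_{jk}}\Big).$$

Expand both derivatives using (6). Consider first the terms containing $\partial\lambda_j^a/\partial\chi^c_k$ or $\partial u^a_k/\partial\chi^c_j$. One index of the double sum forms a tangent and the other an average. These terms are $N^{-1}$ times scalar formulas, so they are $\mathcal O(N^{-1})$.

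The terms containing $\partial\lambda_j^a/\partial\chi^c_j$ give $T_f+T_r$. The remaining terms are

$$N^{-2}\sum_a\sum_{c\sim a,\ c\text{ below }a}\ \sum_{(j,k)}\lambda^a_ju^c_j\,\frac{\partial u^a_k}{\partial\chi^c_k}.$$

For $c$ below $a$, we have $\lambda^c=(\partial u^a/\partial\chi^c)^\top A^a\lambda^a$. So $\partial u^a_k/\partial\chi^c_k$ is the derivative of $\lambda^c_k$ with respect to entry $k$ of the reverse node $A^a\lambda^a$, whose input is $\lambda^a$. Exchanging $j$ and $k$ shows that the last display equals $T_r$. This proves (19).

Summing the increments gives $\mathbb EO_N=O_\infty+\mathcal O(N^{-1})$. The same result applies to the formula $\hat\Sigma$. Call its limit $\Sigma$. Then (18) gives $N\,\mathrm{Var}\,O=\Sigma+\mathcal O(N^{-1/2})$, and in particular $\Sigma\ge0$.

### E.2 Gaussian approximation

We use the following bound [25, Section 5]. Let $Y(\theta)$ be a smooth function of a standard Gaussian vector, with polynomially bounded derivatives, mean zero and variance $\varsigma^2>0$. Let $\theta'$ be an independent copy of $\theta$, and put

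$$\Gamma=\int_0^1\mathbb E_{\theta'}\Big[\nabla Y(\theta)\cdot\nabla Y\big(\rho\theta+\sqrt{1-\rho^2}\,\theta'\big)\Big]\,d\rho.$$

Then $d_{TV}(Y,\varsigma Z)\le2\varsigma^{-2}\sqrt{\mathrm{Var}\,\Gamma}$.

Take $Y=\sqrt N(O-\mathbb EO)$. By (9), the bracket is a scalar formula in $(\theta,\theta')$, with bounds uniform in $\rho$. Lemma 2 gives $\mathrm{Var}\,\Gamma=\mathcal O(N^{-1})$.

By App. E.1, $\sqrt N(\mathbb EO-O_\infty)$ and $\varsigma^2-\Sigma$ are both $\mathcal O(N^{-1/2})$. When $\Sigma\ge\sigma_0$, these changes of mean and variance move the Gaussian by at most $CN^{-1/2}$ in total variation. This proves the total variation bound.

Finally, $\hat\Sigma=\Sigma+\mathcal O(N^{-1/2})$ in every $L^p$. Markov's inequality with large $p$ gives

$$\mathbb P\big(|\hat\Sigma-\Sigma|>N^{-\beta}\big)\le CN^{-1}.$$

Off this event, $\hat\Sigma$ lies between $\Sigma-N^{-\beta}$ and $\Sigma+N^{-\beta}$. Apply the total variation bound at both endpoints, and use

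$$\sup_z|\mathbb P(Z\le z(1+r))-\mathbb P(Z\le z)|\le C|r|\qquad\text{for }|r|\le\tfrac12.$$

This gives the last assertion of Theorem 3. ∎
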